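\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\setlist[enumerate]{label={(\roman*)},itemsep=1pt,topsep=3pt}

\begin{document}
\title{How Many Outcomes Does It Take\\ to Test an Expert Who Can Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An expert and a charlatan, both risk neutral, can each run an experiment about the distribution of an outcome. The expert's experiment is continuous and has bounded cost. We ask how many independent outcomes a contract with unrestricted stakes must use if the expert is to accept it under every prior and the charlatan is to reject it under some. If the charlatan's experiment is a strict garbling of the expert's, and the expert's signal distributions share their null sets, three outcomes suffice and two may not. If the charlatan's experiment has \(m\) signals and merely fails to Blackwell dominate the expert's, the worst-case number is exactly \(2m+1\), except at \(m=2\), where it is four.
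\end{abstract}

\section{Introduction}

How much evidence does it take to tell a better learner from a worse one? Suppose that two advisers can each study a treatment before predicting its effects. One can run a pilot study with a thousand patients, the other with one patient fewer. Separating them by their track records would take a great deal of data. A client could instead offer a contract, to be settled on the responses of a few new patients, and see who accepts. We determine how many patients she needs.

We work in the framework of \citet{wz}. Alice offers a contract to Bob, whose prior over the possible outcome distributions, or \emph{models}, she does not know. The contract \emph{screens} if an expert accepts whatever his prior, while a charlatan rejects under some prior. Whitmeyer and Zhang screen with a single outcome, under a condition that requires a gap in the set of models. They allow the charlatan to learn if he is much worse than the expert at avoiding their contract's penalty, and they caution that being less informed does not guarantee this. We let both types learn, allow any closed set of models, and let payments depend on several independent outcomes. Throughout, the expert's signal probabilities are continuous in the model, his cost is bounded, and Alice may choose the stakes freely.

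Our first result concerns a charlatan who is strictly less informed in the sense of Blackwell. If the expert's signal distributions have the same null sets, Alice can screen with one yes-or-no question and \emph{three} outcomes (Theorem~\ref{thm:three}). This number depends neither on the set of models nor on the size of the expert's advantage. Two outcomes can fail even against a charlatan who learns nothing.

Our second result concerns a charlatan who may be differently informed. He may learn things that the expert cannot, but he cannot reproduce the expert's signal. No fixed number of outcomes now suffices. If his experiment has \(m\) signals, the number that Alice needs in the worst case is
\[
3,\ 4,\ 7,\ 9,\ 11,\ \ldots\qquad\text{for } m=1,\ 2,\ 3,\ 4,\ 5,\ \ldots
\]
That is, it equals \(2m+1\) with a single exception (Theorem~\ref{thm:exact}).

The basic contract is a bet plus a bonus. Alice finds a few models on which the expert can win a bet that the charlatan loses. She then adds a bonus that is worth nothing under those models and compensates the expert under all others. The extra outcomes are needed to pay this bonus. Most of our work goes into showing that, in the worst case, no other contract uses fewer outcomes unless \(m=2\).

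\subsection{Related Literature}

\citet{os07,os11} study when an ignorant forecaster will accept a contract designed for one who knows the model. Screening becomes possible with a nonconvex set of models \citep{bblr}, with competing forecasters \citep{br}, or with the ability to learn \citep{wz}. The last paper is the closest to ours, and we use its notion of screening. \citet{dps} compare forecasters of different precision by their predictions over time, and \citet{zou} studies how to procure evidence from a privately informed expert. These papers do not seek the least number of outcomes that separates two given experiments.

The use of a few independent observations to build payments is well established. \citet{fhhk} find how many samples are needed for the side bets of \citet{cm}. \citet{cfmw} and \citet{achl} study elicitation from several observations. The latter show that two observations can elicit whether an analyst is certain of the model. Our two types may share a prior and may both remain uncertain, so that question does not separate them. In peer prediction, \citet{aznag} show that a nontrivial mutual information cannot be estimated without bias from a fixed sample of fewer than four report pairs. Like them, we use the correspondence between numbers of observations and degrees of polynomials.

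Our upper bounds draw on three classical ideas. The first is the comparison of experiments by decision problems \citep{blackwell}. The second is that sufficiency can be checked on pairs of models \citep{hs}. The third is that, in a moment problem, an interior atom uses two moments and an endpoint uses one \citep{ks}. Relatedly, \citet{vs} show that \(2j\) observations per group determine a mixture with \(j\) components, and that \(2j-1\) may not. Such results do not give our lower bounds, because screening does not require Alice to identify Bob's prior. The case \(m=2\) shows that simply counting atoms can give the wrong answer.

\section{Model and Results}

Let \(\Omega\) be a finite set of possible outcomes, and let \(T\subseteq\Delta(\Omega)\) be a closed set of two or more models. Bob has a private prior over \(T\), is risk neutral, and has an outside option of zero.

An expert has a nondegenerate prior and may run an experiment \(E=(S,\chi)\), which draws a signal from \(\chi(\cdot\mid\tau)\) under model \(\tau\). His cost may depend on his prior but lies in \([0,K]\) for a known \(K<\infty\). A charlatan has an arbitrary prior and may run an experiment \(F=(R,\phi)\) for free. Signal spaces are standard Borel. We maintain that \(E\) is \emph{continuous}: \(\tau\mapsto\chi(Y\mid\tau)\) is continuous for every event \(Y\subseteq S\).

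We say that \(F\) \emph{dominates \(E\) on} \(U\subseteq T\) if a single Markov kernel, or \emph{garbling}, carries \(\phi(\cdot\mid\tau)\) to \(\chi(\cdot\mid\tau)\) for every \(\tau\in U\). When \(U=T\), we omit it.

A \emph{\(k\)-outcome contract} \(G\) consists of a nonempty compact metric space \(M\) of messages and a continuous transfer on \(M\times\Omega^k\). After accepting, Bob may privately run his experiment, and he then sends a message. Finally, \(k\) outcomes are drawn from \(\tau\), independently of one another and of his signal, and the transfer is paid.

The expected transfer from a message is a polynomial in \(\tau\) of degree at most \(k\). Every such polynomial is available to Alice, since each monomial is the probability that the first few outcomes take specified values. We therefore identify \(G\) with the compact convex set \(X_G\) of polynomials that Bob can obtain by mixing over messages. Let \(V_G(E,Q)\) be the highest expected transfer attainable with experiment \(E\) and prior \(Q\), and define \(V_G(F,P)\) likewise.

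\begin{definition}
A contract \(G\) \emph{screens} if an expert with any nondegenerate prior can earn a nonnegative payoff, net of cost, by accepting, and \(V_G(F,P)<0\) for some \(P\in\Delta(T)\).
\end{definition}

Two observations will be used repeatedly. First, costs are nonnegative and \(V_G(E,\cdot)\) is continuous in total variation. Hence, if every expert accepts, then
\begin{equation}\label{eq:accept}
V_G(E,Q)\geq0\qquad\text{for every }Q\in\Delta(T),
\end{equation}
including degenerate \(Q\). Second, suppose that \(M\) is finite and that some reporting rule gives the expert a strictly positive expected transfer under every model. By continuity, that transfer is bounded away from zero. Scaling up the contract then covers \(K\) without changing the sign of the charlatan's value.

\subsection{Limits of Screening}

\begin{proposition}\label{prop:limits}~
\begin{enumerate}
\item If \(F\) dominates \(E\), no contract screens.
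\item If \(T\) is convex, no one-outcome contract screens.
\item Let \(\Omega=\{0,1\}\) and \(T=\Delta(\Omega)\), and write \(\theta\) for the probability of outcome \(1\). Suppose the expert's signal is binary, with \(\chi(1\mid\theta)=1/4+\theta(1-\theta)\), and the charlatan's is uninformative. Then no two-outcome contract screens.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that every expert accepts, and fix a charlatan prior \(P\). In (i), the charlatan can copy any of the expert's reporting rules, so \eqref{eq:accept} gives \(V_G(F,P)\geq0\). In (ii), the mean \(\tau\) of \(P\) belongs to \(T\). By ignoring his signal, the charlatan earns as much as an expert who is certain of \(\tau\), and this is nonnegative by \eqref{eq:accept}.

In (iii), let \(v\in[0,1/2]\) be the root mean square of \(\theta-1/2\) under \(P\). The mean of \(P\) lies within \(v\) of \(1/2\). Thus some prior \(Q\) on \(\{1/2-v,1/2+v\}\) has the same first two moments as \(P\), and the two priors value every message equally. Under \(Q\), the expert's signal is uninformative. Hence \(V_G(F,P)=V_G(E,Q)\geq0\).
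\end{proof}

The signal in (iii) is a noisy indication of whether two pilot observations disagree. It is informative, but every belief about two outcomes is also held by an expert to whom it is useless.

\subsection{Screening a Less Informed Charlatan}

Write \(|\cdot|\) for the Euclidean norm, and fix a model \(\tau_0\in T\) of largest norm. Then \(\tau_0\cdot(\tau_0-\tau)\geq|\tau-\tau_0|^2/2\) on \(T\). The affine function on the left therefore vanishes at \(\tau_0\) and is positive on the rest of \(T\).

\begin{lemma}\label{lem:bonus}
Suppose that \(F\) does not dominate \(E\) on a set \(U\) of \(j\) models. Then a \(2j\)-outcome contract screens. If \(\tau_0\in U\), a \((2j-1)\)-outcome contract screens.
\end{lemma}

\begin{proof}
By the theorem of \citet{blackwell}, there are a finite action set \(M\) and payoffs \(w\colon M\times U\to\mathbb R\) for which, under the uniform prior on \(U\), the value of \(E\) exceeds that of \(F\). Call the difference \(2\varepsilon\), and fix an optimal rule for \(E\). Add a constant to each \(w(\cdot,\tau)\) so that this rule earns exactly \(\varepsilon\) under each \(\tau\in U\). The value of \(F\) becomes \(-\varepsilon\).

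Extend each \(w(i,\cdot)\) by interpolation to a polynomial of degree at most \(j-1\). Let
\[
N(\tau)\coloneqq\prod_{\tau'\in U}|\tau-\tau'|^2,
\]
and, if \(\tau_0\in U\), replace its factor by \(\tau_0\cdot(\tau_0-\tau)\). Let message \(i\) pay \(w(i,\tau)+\Lambda N(\tau)\) in expectation. This polynomial has the required degree. The expert's expected payoff from \(w\) is continuous, so it is positive near \(U\). Elsewhere on \(T\), it is bounded and \(N\) is bounded away from zero. For large \(\Lambda\), his expected transfer is thus positive under every model. A charlatan with the uniform prior on \(U\) has value \(-\varepsilon\). Scaling completes the proof.
\end{proof}

\begin{theorem}\label{thm:three}
Suppose that the distributions \(\chi(\cdot\mid\tau)\), \(\tau\in T\), have the same null sets. If \(E\) dominates \(F\) and \(F\) does not dominate \(E\), then a three-outcome contract with two messages screens. Three cannot be replaced by two.
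\end{theorem}

\begin{proof}
Draw the expert's signal \(s\) under \(\tau_0\), and garble it to obtain the charlatan's signal \(r\). Let \(L_\tau(s)\) be the density of \(\chi(\cdot\mid\tau)\) with respect to \(\chi(\cdot\mid\tau_0)\). The corresponding density for \(F\) is \(\overline L_\tau(r)=\mathbb E[L_\tau\mid r]\).

Suppose that, for every \(\tau\), we have \(L_\tau=\overline L_\tau\) almost surely. Then the law of \((s,r)\) under each model has a density, with respect to its law under \(\tau_0\), that depends only on \(r\). The conditional law of \(s\) given \(r\) under \(\tau_0\) is therefore valid under every model, so \(F\) dominates \(E\), a contradiction.

Hence \(L_{\tau_1}\neq\overline L_{\tau_1}\) with positive probability for some \(\tau_1\). The strict Jensen inequality, applied to \(x\mapsto\sqrt{1+x^2}\), shows that the two variables have different laws. The law of a nonnegative integrable variable \(L\) is determined by the function \(c\mapsto\mathbb E(L-c)^+\). Using Jensen's inequality again, we find \(c>0\) such that
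\[
\mathbb E(L_{\tau_1}-c)^+>\mathbb E(\overline L_{\tau_1}-c)^+.
\]
Let ``yes'' pay \(1\) under \(\tau_1\) and \(-c\) under \(\tau_0\), and let ``no'' pay zero. Under the uniform prior on \(U=\{\tau_0,\tau_1\}\), the two sides of the display are twice the values of \(E\) and \(F\). Use this decision problem in the proof of Lemma~\ref{lem:bonus}. The last assertion follows from Proposition~\ref{prop:limits}(iii).
\end{proof}

The contract is simple. Bob's answer affects only a bet on one outcome. Whatever he answers, he also receives a multiple of
\[
\bigl(|\tau_0|^2-\tau_0(\omega_1)\bigr)\,(\mathbf 1_{\omega_2}-\tau_1)\cdot(\mathbf 1_{\omega_3}-\tau_1),
\]
where \(\mathbf 1_\omega\) is the unit vector of outcome \(\omega\). This bonus has mean zero under \(\tau_0\) and \(\tau_1\) and positive mean under every other model.

For example, suppose that every model has full support, the expert sees \(n+1\) pilot observations, and the charlatan sees \(n\). The extra observation strictly increases the Kullback--Leibler divergence between any two models, so it cannot be recovered by garbling. Three outcomes therefore suffice for every \(n\).

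\subsection{Screening a Differently Informed Charlatan}

We now drop both the requirement that \(E\) dominate \(F\) and the assumption on null sets. Let \(k(m)\) be the least \(k\) with the following property: for all \(\Omega\), \(T\), and \(E\) as in the model, and every \(F\) with at most \(m\) signals that does not dominate \(E\), some \(k\)-outcome contract screens.

\begin{theorem}\label{thm:exact}
We have \(k(2)=4\), and \(k(m)=2m+1\) for every other \(m\geq1\). The lower bounds hold even when \(\Omega\) and \(S\) are binary, learning is free, and both experiments are continuous and have full support.
\end{theorem}

With Proposition~\ref{prop:limits}(i), this says that, given \(k(m)\) outcomes, Alice can screen out a charlatan with \(m\) signals if and only if he cannot reproduce the expert's signal.

\begin{proof}[Proof of the upper bounds]
Choose a set \(U\ni\tau_0\) of at most \(m\) models whose vectors \(\phi(\cdot\mid\tau)\) form a basis for the span of all such vectors. If \(F\) does not dominate \(E\) on \(U\), apply Lemma~\ref{lem:bonus}. Otherwise, some garbling works on \(U\), and it must fail at some model \(\tau'\). By linearity, all garblings that work on \(U\) produce the same distribution at \(\tau'\). Hence \(F\) does not dominate \(E\) on \(U\cup\{\tau'\}\), and Lemma~\ref{lem:bonus} gives \(k(m)\leq2m+1\).

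Now let \(m=2\), and let \(f(\tau)\) be the probability of the charlatan's first signal. By Lemma~\ref{lem:bonus}, we may assume that \(F\) dominates \(E\) on every pair of models. The preceding paragraph then yields an event \(Y\) for which \(h\coloneqq\chi(Y\mid\cdot)\) is not an affine function of \(f\). Moreover, models with equal \(f\) have equal \(h\).

Let \(\tau^-\) and \(\tau^+\) minimize and maximize \(h\). Rescale \(f\) and \(h\) affinely to functions \(\bar f\) and \(\bar h\) that equal \(0\) at \(\tau^-\) and \(1\) at \(\tau^+\). Plot each model at \((\bar f,\bar h)\), and choose \(\tau\) off the diagonal. Then \(\bar f(\tau)\notin\{0,1\}\), which leaves three cases.
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item If \(\bar f(\tau)\notin[0,1]\), the line through \(\tau^-\) and \(\tau^+\) has height outside \([0,1]\) at \(\bar f(\tau)\).
\item If \(0<\bar f(\tau)<\bar h(\tau)\), the line through \(\tau^-\) and \(\tau\) exceeds \(1\) at \(\bar f(\tau^+)\).
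\item If \(\bar h(\tau)<\bar f(\tau)<1\), the line through \(\tau\) and \(\tau^+\) is negative at \(\bar f(\tau^-)\).
\end{itemize}
Replacing \(Y\) by its complement if necessary, we obtain distinct models \(\tau_1,\tau_2,\tau_3\), real numbers \(\alpha_1,\alpha_2\) summing to one, and \(\varepsilon>0\) such that
\[
f(\tau_3)=\alpha_1f(\tau_1)+\alpha_2f(\tau_2),\qquad
\alpha_1h(\tau_1)+\alpha_2h(\tau_2)=\min h-4\varepsilon.
\]

Choose affine functions \(q\) and \(\hat h\) of the model with \(q(\tau_i)=-\alpha_i\) and \(\hat h(\tau_i)=h(\tau_i)\) for \(i=1,2\). Put \(N(\tau)=|\tau-\tau_1|^2|\tau-\tau_2|^2\). Alice offers two messages such that saying ``yes'' with probability \(g\) pays, in expectation,
\[
q(\tau)\bigl(g-\hat h(\tau)\bigr)+\varepsilon+\Lambda N(\tau)\bigl(g-\min h+\varepsilon\bigr).
\]
This takes four outcomes. An expert who says ``yes'' on \(Y\) has \(g=h(\tau)\). As in Lemma~\ref{lem:bonus}, his expected transfer is positive on \(T\) for large \(\Lambda\). For the charlatan, \(g\) is affine in \(f\), so \(g(\tau_3)=\alpha_1g(\tau_1)+\alpha_2g(\tau_2)\). Give \(\tau_1,\tau_2,\tau_3\) the weights \(1\), \(1\), and \(1/(\Lambda N(\tau_3))\). Uniformly over his reporting rules, his weighted payoff is
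\[
\sum_{i=1}^2\alpha_i\bigl(h(\tau_i)-g(\tau_i)\bigr)+g(\tau_3)-\min h+3\varepsilon+O(1/\Lambda)=-\varepsilon+O(1/\Lambda).
\]
For large \(\Lambda\), he rejects under the prior proportional to these weights.
\end{proof}

A charlatan with two signals can be made to extrapolate: if he matches the expert at two well-chosen models, then at a third he says ``yes'' less often than the expert ever does. A bonus that depends on the message punishes this without singling out the third model.

\subsection{Why Fewer Outcomes Fail}

Proposition~\ref{prop:limits}(iii) gives \(k(1)\geq3\). For \(m\geq2\), we take \(\Omega=\{0,1\}\), so that a model is a number \(\theta\). Affine changes of \(\theta\) preserve degrees, so we may let \(T\) be any compact subset of \(\mathbb R\). Given \(k\) and a continuous \(h\colon T\to[0,1]\), call a pair \((a,b)\) of polynomials of degree at most \(k\) \emph{acceptable} if \(a+hb\geq0\) on \(T\).

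\begin{lemma}\label{lem:reduce}
Let \(f_1,\ldots,f_{m-1}\) be continuous on \(T\), with \(h\) outside the span of \(1,f_1,\ldots,f_{m-1}\). Suppose that for every acceptable pair there are \(\gamma,\beta_1,\ldots,\beta_{m-1}\in[0,1]\) such that \(g=\gamma+\sum_i\beta_if_i\) satisfies \(a+gb\geq0\) on \(T\). Then \(k(m)>k\).
\end{lemma}

\begin{proof}
For small \(\varepsilon\in(0,1)\), let the expert's signal be binary with \(\chi(1\mid\cdot)=1/2+\varepsilon h/4\). Let \(\phi(i\mid\cdot)=1/m+\varepsilon f_i\) for \(i<m\), with the remaining probability on signal \(m\). Both experiments have full support, and \(F\) does not dominate \(E\).

Suppose that every expert accepts a \(k\)-outcome contract \(G\). By \eqref{eq:accept} and the minimax theorem on \(X_G^2\times\Delta(T)\), there are \(p_0,p_1\in X_G\) such that choosing \(p_s\) after signal \(s\) pays at least zero under every model. Thus \(a=(p_0+p_1)/2\) and \(b=\varepsilon(p_1-p_0)/4\) form an acceptable pair. Take the corresponding \(g\). After signal \(i\), let the charlatan choose \(p_1\) with probability \(\pi_i\) and \(p_0\) otherwise, where
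\[
\pi_m=\frac12+\frac{\varepsilon\gamma}4-\frac1{4m}\sum_{i<m}\beta_i,
\qquad \pi_i=\pi_m+\frac{\beta_i}4\quad(i<m).
\]
These numbers lie in \([0,1]\). He chooses \(p_1\) with overall probability \(1/2+\varepsilon g/4\), so he earns \(a+gb\geq0\) under every model.
\end{proof}

Our charlatan will construct \(g\) by pulling \(h\) toward a constant on each of several parts of \(T\). We make \(h\) so irregular that Alice must use up roots of \(a\) and \(b\) to prevent this on any one part. She will not have enough roots to stop him.

\paragraph{Pivots and conflicts.}
Fix an acceptable pair. A point \(x\) \emph{violates} the level \(\ell\) if
\[
a(x)+\tfrac12\bigl(h(x)+\ell\bigr)b(x)<0.
\]
In that case \((h(x)-\ell)b(x)>0\), and \(x\) also violates every level farther from \(h(x)\) on the same side. A \emph{pivot} of a compact set \(X\subseteq T\) is a level in \([\min_Xh,\max_Xh]\) that no point of \(X\) violates. If \(\ell\) is a pivot, then
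\begin{equation}\label{eq:pivot}
a+\bigl(h-\sigma(h-\ell)\bigr)b\geq0\quad\text{on }X,\qquad\text{for all }\sigma\in[0,1/2].
\end{equation}

Suppose that \(X\) has no pivot. The levels violated by points with \(b>0\), and those violated by points with \(b<0\), are two open sets covering \([\min_Xh,\max_Xh]\). The first contains the minimum and the second the maximum, so they intersect. Consequently, \(X\) contains points \(x,y\) with \(h(x)>h(y)\) such that \(x\) violates \(h(y)\) and \(y\) violates \(h(x)\). We call this a \emph{conflict}, with level \(\lambda=(h(x)+h(y))/2\). In a conflict, \(b(y)<0<b(x)\), and
\begin{equation}\label{eq:conflict}
p\coloneqq a+\lambda b\quad\text{is negative at \(x\) and \(y\), and nonnegative wherever }h=\lambda.
\end{equation}

We will also use the following \emph{alternation fact}. A nonzero polynomial of degree at most two cannot be alternately nonnegative and nonpositive at four successive points. Indeed, its third divided difference is zero, which would force all four values to vanish.

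\paragraph{An irregular function.}
Let \(\mathcal C\) be the middle-thirds Cantor set, and define
\[
\psi(t)\coloneqq\begin{cases}
3\dist(t,\mathcal C),&0\leq t\leq1/3,\\
3t-1,&1/3\leq t\leq2/3,\\
1-3\dist(t,\mathcal C),&2/3\leq t\leq1.
\end{cases}
\]
Extend \(\psi\) to an even function of period two, so that \(\psi(t+1)=1-\psi(t)\). Let \(I\) be an interval of length three or four with integer endpoints, and let \(d(t)\) be the distance from \(t\) to the zeros of \(\psi\) in \(I\). We need three properties.
\begin{enumerate}[label={(P\arabic*)},leftmargin=3em]
\item On \(I\), we have \(d\leq\psi\leq3d\).
\item For each \(L=3^{-j}\), \(j\geq1\), every zero lies in a \emph{cell} of length \(L\) inside \(I\), namely a stage-\(j\) interval of the Cantor construction. At the seven points that divide the cell into sixths, endpoints included, \(\psi\) is alternately zero and at least \(L/6\).
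\item Every interval \(J\subseteq I\) contains a point where \(\psi\geq|J|/72\).
\end{enumerate}
The first two follow directly from the definition. For the third, use (P1) if the middle half of \(J\) has no zero. Otherwise, \(J\) contains a cell of length at least \(|J|/12\).

Suppose that \(a+\psi b\geq0\) on \(I\) and that \(x\) violates level \(0\), with \(\psi\) in the role of \(h\). Since \(a\geq0\) at the nearest zero of \(\psi\),
\begin{equation}\label{eq:small}
a(x)<0\qquad\text{and}\qquad
0<b(x)<\frac{2|a(x)|}{\psi(x)}\leq2\max_{|t-x|\leq d(x)}|a'(t)|.
\end{equation}

The next two lemmas concern sequences. We suppress the index, pass to subsequences freely, and write \(c,C\) for positive constants independent of the index. Given a point \(x\in I\) and a scale \(\rho>0\), let \(\|p\|\) denote the largest absolute coefficient of the polynomial \(u\mapsto p(x+\rho u)\). Let \(B\) denote a limit of \(b(x+\rho u)/\|b\|\). It is a nonzero polynomial.

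\begin{lemma}\label{lem:zoom}
Suppose that \(a,b\) have degree at most \(k\), that \(a+\psi b\geq0\) on \(I\), and that \(x\) violates level \(0\) and stays away from any endpoint of \(I\) where \(\psi=1\). If \(d(x)\leq\rho\leq5\) and \(\|a\|=o(\rho\|b\|)\), then \(B(0)=B'(0)=0\), and \(B\) is nonnegative on a nondegenerate interval.
\end{lemma}

\begin{proof}
By \eqref{eq:small}, \(0<b(x)\leq C\|a\|/\rho\), so \(B(0)=0\). The intervals \((I-x)/\rho\) converge to a nondegenerate, possibly unbounded, interval \(I_\infty\) containing zero. Take any short interval in its interior. By (P3), the corresponding subinterval of \(I\) has a point where \(\psi\geq c\rho\). At that point, \(b\geq-a/\psi\geq-o(\|b\|)\). Thus \(B\geq0\) on \(I_\infty\), and we are done if zero is interior to \(I_\infty\).

Otherwise, \(x\) is within \(o(\rho)\) of an endpoint of \(I\), at which \(\psi\) must vanish. After a translation or reflection, this is the left endpoint and equals \(0\), so \(x=o(\rho)\). The interval \([x,3x]\) contains a power of \(1/3\), which is another zero of \(\psi\). Hence \(a\) has two roots in \([0,3x]\). On that interval,
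\[
|a'|\leq C\|a\|x/\rho^2\qquad\text{and}\qquad|a|\leq C\|a\|x^2/\rho^2.
\]
Now \eqref{eq:small} gives \(b(x)\leq C\|a\|x/\rho^2\), while (P3) gives \(x'\in[0,x/2]\) with \(b(x')\geq-C\|a\|x/\rho^2\). By the mean value theorem, \(\rho b'\leq C\|a\|/\rho=o(\|b\|)\) somewhere between \(x'\) and \(x\). Thus \(B'(0)\leq0\). Since \(B\geq0\) just to the right of zero, \(B'(0)=0\).
\end{proof}

\paragraph{Blocks.}
A \emph{block at \(z\)} is an interval \([z,z+3\delta]\) or \([z,z+4\delta]\) in \(T\) on which \(h(z+\delta t)\) is a nonconstant affine function of \(\psi(t)\). This function and \(z\) stay fixed as \(\delta\to0\). A block of length \(4\delta\) is a \emph{loop}. At both ends of a loop, \(h\) takes the same extreme value, which we call its \emph{base}.

Affine changes of the levels can be absorbed into \((a,b)\). They preserve violations and conflicts, although a decreasing change exchanges the roles of \(x\) and \(y\). Because \(\psi(t+1)=1-\psi(t)\), we may therefore \emph{normalize} a block so that \(h=\psi\) on an interval \(I\), with either of its extreme levels sent to zero. Below, a double or triple zero means a zero of at least that multiplicity.

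\begin{lemma}\label{lem:roots}
Let \(\delta\to0\), let acceptable pairs \((a,b)\) converge to \((a^*,b^*)\), and fix a block at \(z\).
\begin{enumerate}
\item Suppose that a point \(x\) of the block violates one of the block's extreme levels, \(e\). Then \(a^*\) and \(b^*\) vanish at \(z\). Both zeros are double if the block is a loop with base \(e\), or if \(a^*+eb^*\equiv0\) and \(h(x)\to e\).
\item Suppose that the block contains a conflict whose level tends to \(\lambda^*\). Then \(a^*\) and \(b^*\) have triple zeros at \(z\) if the block is a loop, or if \(a^*+\lambda^*b^*\equiv0\).
\end{enumerate}
\end{lemma}

\begin{proof}
We measure distances and take norms in the block's coordinate \(t\). In this coordinate, \(j\)th derivatives of \(a\) and \(b\) are \(O(\delta^j)\).

For (i), normalize \(e\) to zero. Then \(a\) has a root in the block, and \(b(x)=O(\delta)\) by \eqref{eq:small}. This proves the first assertion. Under either additional hypothesis, \(a^*\) has a double zero at \(z\); in a loop, this is because \(a\) has a root on each side of \(x\). So, at scale \(\rho=1\), we have \(\|a\|=o(\delta)\). If the zero of \(b^*\) were simple, then \(\|b\|\geq c\delta\) and \(B\) would be affine. Under either hypothesis, \(x\) stays away from endpoints where \(\psi=1\). Lemma~\ref{lem:zoom} would then give \(B\equiv0\), a contradiction.

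For (ii), let \(x,y,\lambda,p\) be as in \eqref{eq:conflict}. Under either hypothesis, the limit of \(p\) has a triple zero at \(z\). Indeed, in a loop with base normalized to zero, \(h\) equals \(\lambda\) between \(x\) and \(y\) and again on the far side of \(x\). Thus \(p\) has three roots in the block, counted with multiplicity.

It remains to show that \(b^*\) has a triple zero. Suppose not. At all scales \(\rho\leq5\), we then have \(\|b\|\geq c(\delta\rho)^2\), so every limit \(B\) has degree at most two. Also, \(p\) has two roots between \(x\) and \(y\), and its second derivative on the block is \(o(\delta^2)\). Therefore,
\begin{equation}\label{eq:psmall}
\|p\|=o\bigl((\delta\rho)^2\bigr)=o(\|b\|)\qquad\text{whenever }|x-y|\leq\rho\leq5.
\end{equation}
In the normalized block, acceptability reads
\begin{equation}\label{eq:valid}
p+(\psi-\lambda)b\geq0\qquad\text{on }I.
\end{equation}
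Take \(\rho=5\), divide \eqref{eq:valid} by \(\|b\|\), and evaluate at four consecutive integers. If \(0<\lambda^*<1\), the limit contradicts the alternation fact. So \(\lambda^*\) is an extreme level, which we normalize to zero, relabeling \(x\) and \(y\) if necessary. Then \(x\) violates level \(0\), and \(\psi(x)\leq2\lambda\to0\).

Now take \(\rho=|x-y|+d(x)\). We claim that
\begin{equation}\label{eq:claim}
\|p\|=o(\rho\|b\|)\qquad\text{and}\qquad\lambda=o(\rho).
\end{equation}
If \(\rho\) stays away from zero, this follows from \eqref{eq:psmall} and \(\lambda\to0\). Suppose that \(\rho\to0\). Take a cell of length between \(24\rho\) and \(72\rho\) containing the zero nearest to \(x\). At the seven points in (P2), \(\psi\) is alternately zero and at least \(4\rho\), whereas \(0<\lambda<\psi(x)\leq3\rho\). Thus \(\psi\) takes the value \(\lambda\) in every sixth of the cell, and in particular at a point not between \(x\) and \(y\). By \eqref{eq:conflict}, \(p\) has three roots within \(C\rho\) of \(x\). Rolle's theorem gives
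\[
\|p\|=O\bigl((\delta\rho)^3\bigr)=o(\rho\|b\|).
\]
If \(\lambda\geq c\rho\), divide \eqref{eq:valid} by \(\rho\|b\|\) and evaluate at the seven points. The limit again contradicts the alternation fact. This proves \eqref{eq:claim}.

Since \(a=p-\lambda b\), \eqref{eq:claim} allows us to apply Lemma~\ref{lem:zoom}, which gives \(B(u)=u^2\). But \(b(y)<0\), so \(|x-y|=o(\rho)\). It follows that \(d(y)/\rho\to1\). This contradicts \(d(y)\leq\psi(y)<\lambda=o(\rho)\).
\end{proof}

\begin{proof}[Proof that \(k(2)\geq4\)]
Let \(k=3\). Let \(T\) consist of the point \(3\) and four loops, at \(1,2,4,5\), each with base \(0\) and range \([0,1]\). Put \(h(3)=1/4\). Let \(f_1=h\) on the loops and \(f_1(3)=1/2\), so that \(h\) is not affine in \(f_1\). If no point of a loop violates level \(0\), then \(g=f_1/2\) meets the requirement of Lemma~\ref{lem:reduce}. If \(a(3)+b(3)/2\geq0\), then \(g=f_1\) does.

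Suppose that both conditions fail for some acceptable pairs as \(\delta\to0\). Scale these pairs so that they converge to \((a^*,b^*)\neq(0,0)\). By Lemma~\ref{lem:roots}(i), both \(a^*\) and \(a^*+b^*\) are divisible by \((\theta-z)^2\) for some \(z\in\{1,2,4,5\}\). The two quotients are affine. They are nonnegative at the other three locations, which include a point on each side of \(3\), and their sum is nonpositive at \(3\). Both are therefore identically zero, a contradiction. So Lemma~\ref{lem:reduce} applies for small \(\delta\).
\end{proof}

\begin{proof}[Proof that \(k(m)\geq2m+1\) for \(m\geq3\)]
Let \(k=2m\) and \(\eta=1/(2m)\). Let \(T\) consist of the following blocks, placed at consecutive integers in the order listed.
\begin{center}
\begin{tabular}{lll}
\hline
Blocks & Range of \(h\) & Part of \(T\)\\
\hline
one loop with base \(0\) & \([0,1]\) & spine\\
\(m-2\) loops with base \(0\) & \([0,\eta]\) & leaves \(1,\ldots,m-2\)\\
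one loop with base \(0\) & \([0,1]\) & spine\\
one block running from \(0\) to \(1\) & \([0,1]\) & spine\\
one loop with base \(1\) & \([0,1]\) & spine\\
one loop with base \(1\) & \([1-\eta,1]\) & leaf \(m-1\)\\
one loop with base \(1\) & \([0,1]\) & spine\\
one block running from \(1\) to \(0\) & \([0,1]\) & spine\\
\hline
\end{tabular}
\end{center}
Along the spine, \(h\) starts and ends at zero, and each block begins at the level where the previous one ends. Let \(e_i\) be the base of leaf \(i\). Let \(h_0\) equal \(h\) on the spine and \(e_i\) on leaf \(i\). For \(i\geq1\), let \(h_i\) equal \(h-e_i\) on leaf \(i\) and zero elsewhere. Put
\[
D=m-\tfrac54,\qquad f_i=h_i+h_0/D\quad(1\leq i\leq m-1).
\]
The functions \(1,h_0,\ldots,h_{m-1}\) are linearly independent, \(h=\sum_{i\geq0}h_i\), and \(D\neq m-1\). Hence \(h\) lies outside the span of \(1,f_1,\ldots,f_{m-1}\).

We claim that, for small \(\delta\), every acceptable pair satisfies one of the following.
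\begin{enumerate}[label={(\Alph*)}]
\item Some leaf has its base as a pivot.
\item The spine has a pivot \(\ell_0\), and every leaf with \(e_i\neq\ell_0\) has a pivot \(\ell_i\).
\end{enumerate}

\emph{The claim implies the bound.} Under (A), set \(\sigma_i=1\) and \(\ell_i=e_i\) for that leaf, and set \(\ell_0\) and the other weights among \(\sigma_0,\ldots,\sigma_{m-1}\) to zero. If (A) fails and (B) holds, set \(\sigma_0=1\). For \(i\geq1\), set \(\sigma_i=0\) if \(e_i=\ell_0\), and otherwise set
\[
\sigma_i=\frac{\ell_0-e_i}{\ell_i-e_i}\geq\frac{|\ell_0-e_i|}{\eta}.
\]
Both bases occur among the leaves, so in either case \(\sum_{i\geq1}\sigma_i\) is positive and at least \(\sigma_0/\eta\geq2D\sigma_0\). Multiply all the weights by the positive constant that makes \(\sum_{i\geq1}\sigma_i-D\sigma_0=1/4\). They then lie in \([0,1/2]\), and
\[
g\coloneqq\sigma_0\ell_0+\sum_{i\geq1}(1-\sigma_i)f_i
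=h+\sigma_0\ell_0-\sum_{i\geq0}\sigma_ih_i.
\]
On the spine, \(g=h-\sigma_0(h-\ell_0)\). On leaf \(i\), \(g=h-\sigma_i(h-\ell_i)\), which we read as \(h\) when \(\sigma_i=0\). By \eqref{eq:pivot}, \(a+gb\geq0\) on \(T\), and Lemma~\ref{lem:reduce} applies.

\emph{Proof of the claim.} Suppose that (A) and (B) both fail for some acceptable pairs as \(\delta\to0\). Scale these pairs so that they converge to \((a^*,b^*)\neq(0,0)\). Since (A) fails, Lemma~\ref{lem:roots}(i) gives a common double zero at the location \(z_i\) of every leaf. We may therefore write
\[
a^*+\ell b^*=Nq_\ell,\qquad N(\theta)=\prod_{i=1}^{m-1}(\theta-z_i)^2,\qquad q_\ell=(1-\ell)q_0+\ell q_1.
\]
The polynomials \(q_0,q_1\) have degree at most two and are not both zero. They are nonnegative at the six locations of the spine blocks, because \(h\) takes both values \(0\) and \(1\) on each of those blocks.

Suppose first that some leaf \(i\) has no pivot. By Lemma~\ref{lem:roots}(ii), \(q_0\) and \(q_1\) vanish at \(z_i\). Let \(z_-<z_i<z_+\) be the locations of the two spine loops with base \(e_i\). No other spine block, and no leaf with the other base, lies between them. The polynomials \(q_0,q_1\) have no common zero \(w\) outside \([z_-,z_+]\). Otherwise, both would be multiples of \((\theta-z_i)(\theta-w)\), which has opposite signs at \(z_-\) and \(z_+\), and so both would vanish identically. Their degree also rules out a common double zero at \(z_-\) or \(z_+\). By Lemma~\ref{lem:roots}, for small \(\delta\) no point of the spine violates \(e_i\), and every leaf with the other base has a pivot. Thus (B) holds with \(\ell_0=e_i\), a contradiction.

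Hence every leaf has a pivot. Since (B) fails, the spine contains a conflict \(x,y\), with level \(\lambda\to\lambda^*\).

If \(q_{\lambda^*}\not\equiv0\), then by continuity of roots, \(p=a+\lambda b\) has at least two complex roots tending to each \(z_i\). Choose two that are real or conjugate. Together they give a monic real factor of \(p\) of degree \(2m-2\), which converges to \(N\) and so is eventually positive on the spine. The remaining factor has degree at most two. Now \(h\) equals \(\lambda\) at a spine point between \(x\) and \(y\), and at another on the far side of \(x\). By \eqref{eq:conflict}, the remaining factor contradicts the alternation fact.

Finally, suppose that \(q_{\lambda^*}\equiv0\). If \(0<\lambda^*<1\), then \(q_0\) and \(q_1\) both vanish at all six spine locations, which is impossible. Suppose that \(\lambda^*=0\). Then \(a^*\equiv0\), \(b^*=Nq_1\), and \(h(x)\to0\). Let \(w\) be the location of the block containing \(x\). By Lemma~\ref{lem:roots}(i), \(q_1\) is a positive multiple of \((\theta-w)^2\). Because \(b(y)<0\), the point \(y\) eventually lies in the same block. Lemma~\ref{lem:roots}(ii) then gives \(q_1\) a triple zero, a contradiction. If \(\lambda^*=1\), the same argument applies after replacing \((h,a,b)\) by \((1-h,a+b,-b)\) and exchanging \(x\) and \(y\). This proves the claim and completes the proof of Theorem~\ref{thm:exact}.
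\end{proof}

\subsection{Discussion}

\paragraph{Stakes.}
Our bounds concern the number of outcomes and place no limit on transfers. The bonus may be large, and a small informational advantage must be magnified until it covers the expert's cost. As in \citet{wz}, this uses risk neutrality. Our contracts also depend on the two experiments, which Alice must know.

\paragraph{Charlatan priors.}
In each of our contracts, the charlatan rejects under a prior on at least two models, and an expert with that same prior accepts. Additional outcomes do not make the charlatan reject under \emph{every} prior. Information is worthless under a degenerate prior, so \eqref{eq:accept} implies that a charlatan who is certain of the model accepts. The impossibility of strong screening found by \citet{wz} thus persists.

\paragraph{Continuity.}
Some regularity of \(E\) is necessary. Let \(T=[0,1]\), and let the expert see a binary signal with \(\chi(1\mid\theta)=3/4\) for rational \(\theta\) and \(1/4\) otherwise. The signal is useless under priors on the rationals, and these priors approximate the first \(k\) moments of any prior. For every \(k\), a contract that all experts accept is therefore accepted even by an uninformed charlatan.

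\paragraph{Smooth experiments.}
Theorem~\ref{thm:exact} describes the worst case, and a particular pair of experiments may need fewer outcomes. The example for \(m=1\) is polynomial. Those for \(m\geq2\) are Lipschitz but not smooth, and the proof uses their irregularity. We do not know the exact worst-case number for smooth experiments when \(m\geq2\).

\section{Conclusion}

With enough outcomes, an expert whose experiment is continuous and has bounded cost can be separated from any charlatan with finitely many signals who cannot reproduce that experiment. No gap in the set of models is needed. Against a charlatan with \(m\) signals, the worst case requires exactly \(2m+1\) outcomes, or four when \(m=2\). Against one who is strictly less informed, three suffice whenever the expert's signal distributions share their null sets, however slight the expert's advantage.

\end{document}
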